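# The Price of Dependent Clusters: A Harmonic Staircase for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg and Sandler showed that near-optimal recommendations are possible in a mixture model whose weight matrix has smallest $L_1$ singular value $\Gamma_1$ bounded away from zero. We ask which approximation ratios occur when this hypothesis fails. We show that the ratios that survive small perturbations of the system are asymptotically quantized: with $k$ clusters they are exactly $1,\frac12,\dots,\frac1k$. The $b$-th $L_1$ singular value controls the ratio $1/b$. For every weight matrix, we determine the number of selections per user at which each step occurs, up to factors polynomial in $k$, the accuracy and the cluster imbalance.

The same ratios can be achieved in polynomial time when the weight matrix is unknown, with no assumption on the users' preferences. The number of users needed is nearly linear in the number of items, which is in general too few to learn the clusters.

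**Keywords:** mixture models, collaborative filtering, singular values, asymmetry of convex bodies, calibration

## 1. INTRODUCTION

**Dependent clusters.** A recommendation system sees a few selections by each user and must infer what else she would like. Provable methods typically assume that the underlying genres are far from linearly dependent, so that a short history reveals her whole preference vector. This assumption is fragile. If one genre among a thousand is nearly a blend of two others, the guarantee is lost, although only one direction in the space of preferences has become invisible. We ask what each invisible direction costs.

**Mixture models.** We use the model of Hofmann and Puzicha [6] with the objective of Kumar et al. [9], as formulated by Kleinberg and Sandler [8]. There are $M$ items, $N$ users and $k$ clusters. The columns of the $M\times k$ *weight matrix* $W$ are distributions on items. The columns $p_u$ of the $k\times N$ *preference matrix* $P$ are distributions on clusters. User $u$ makes $s$ independent selections from $Wp_u$.

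Recommending item $i$ to user $u$ has utility $(Wp_u)_i$, and her optimum is $\mathrm{OPT}_u=\max_i(Wp_u)_i$. The utility of an algorithm, and $\mathrm{OPT}$, are averages over users. A *semi-omniscient* algorithm knows $W$ but not $P$. In the *strong benchmark* it knows neither.

Let $w_+$ and $w_-$ be the largest and smallest of the $k$ column maxima of $W$. The *imbalance* is $\mathcal W=w_+/w_-$. The $L_1$ singular values are
$$\Gamma_b=\min_{\dim\Omega=b}\ \max_{0\ne x\in\Omega}\frac{\|Wx\|_1}{\|x\|_1},\qquad \Gamma_1\le\dots\le\Gamma_k=1 .$$

Kleinberg and Sandler obtain the ratio $1-\varepsilon$ when $\mathcal W$ and $1/\Gamma_1$ are bounded. For the strong benchmark they also need a non-degenerate population and a number of selections exponential in $k$. They state that if $\Gamma_1\le1/s$, a few additional items can bring the ratio down to $1/2$. They close by defining the higher $\Gamma_b$, without an application, and separately ask how much data a $1/b$-approximation needs.

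Later work on inference in topic models weakens the condition number and sharpens the rates [1, 3]. Its goal is still to recover $p_u$, which is impossible in general when $\Gamma_1=0$. For such matrices we know of no general guarantee beyond the trivial $1/k$.

**Our results.** We find that the higher singular values are the parameters that govern approximate recommendation. It is convenient to work with the eigenvalues $\lambda_1\le\dots\le\lambda_k$ of a normalized Gram matrix of $W$. These are easy to compute and satisfy $\Gamma_b^2/k\le\lambda_b\le\sqrt k\,\Gamma_b$.

- *Known clusters.* With $4bk^3\mathcal W^2/(\varepsilon^2\lambda_b)$ selections, every user can be given expected utility at least $(1-\varepsilon)\mathrm{OPT}_u/b$ (Theorem 3.3). The smaller singular values may all vanish. In the example above, the loss is a factor of two rather than a thousand.
- *Unknown clusters.* With $s=O(k^4\mathcal W^2/(\varepsilon^2\lambda_b))$ selections and $M\cdot\mathrm{poly}(s,\log M)$ users, expected utility $(1-\varepsilon)\mathrm{OPT}/b$ is achievable for every $P$ (Theorem 4.5).
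- *A converse for every system.* Let $b<k$ and $s\lambda_b\le1$. Then $W$ has an arbitrarily small perturbation, of imbalance $\mathrm{poly}(k/\varepsilon)$, on which no algorithm guarantees more than $(1+\varepsilon)/(b+1)$ (Theorem 5.1). The perturbation subdivides the items and adds $b+1$ new ones.

Thus the robust ratio climbs a staircase, stepping from $1/(b+1)$ to $1/b$ near $s=1/\lambda_b$ (Corollary 5.2).

The second result cannot be obtained by learning $W$ and applying the first. Appendix A shows that, when $W$ is unknown, guarantees for individual users need $\Omega(M^2/s^2)$ users, already for $k=2$.

All guarantees are in expectation. Running times treat exact eigenvector computations as polynomial-time operations. Constants in $O(\cdot)$ are absolute, and $0<\varepsilon<1$.

## 2. HIDDEN DIRECTIONS: OVERVIEW

We first identify the directions that a short history cannot see, and then bound their value.

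**Singular values.** Let $w_i=\sum_cW_{ic}$ and $D=\mathrm{diag}(w_i)$. Items with $w_i=0$ are omitted wherever we divide by $w_i$. Define
$$G=W^TD^{-1}W,\qquad\text{so that}\qquad x^TGx=\sum_i (Wx)_i^2/w_i .$$
Up to a factor $k$, this is the Fisher information of one selection at the uniform preference vector (compare [1]). It is positive semidefinite and doubly stochastic. Let $0\le\lambda_1\le\dots\le\lambda_k=1$ be its eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_k$ chosen so that $v_k$ is constant.

**LEMMA 2.1.** *For every $b$, we have $\Gamma_b^2/k\le\lambda_b\le\sqrt k\,\Gamma_b$.*

**Proof.** Since $\sum_iw_i=k$, Cauchy–Schwarz gives $\|Wx\|_1^2\le k\,x^TGx$. On the span of $v_1,\dots,v_b$ this is at most $k\lambda_b\|x\|_1^2$, which proves the first inequality.

Next, $|(Wx)_i|\le w_i\|x\|_\infty$ gives $x^TGx\le\|x\|_\infty\|Wx\|_1$. On a subspace attaining $\Gamma_b$ this is at most $\sqrt k\,\Gamma_b\|x\|_2^2$. Now apply the Courant–Fischer theorem. ∎

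Both exponents occur. The two clusters $\frac12(1\pm\gamma,1\mp\gamma)$ have $\Gamma_1=\gamma$ and $\lambda_1=\gamma^2$. The clusters $(1-\gamma,\gamma,0)$ and $(1-\gamma,0,\gamma)$ have $\Gamma_1=\lambda_1=\gamma$. So $\Gamma_b$ locates a step of the staircase only up to squaring, which is why we use $\lambda_b$.

Given $b$ with $\lambda_b>0$, we call $v_1,\dots,v_{b-1}$ *hidden* and the other eigenvectors *visible*. Let $V$ be the orthogonal projection onto the visible ones. Then
$$\|Wx\|_\infty\le w_+\sqrt k\,\|x\|_2,\qquad \|Vx\|_2^2\le x^TGx/\lambda_b.\tag{1}$$

**The value of hidden directions.** We use the Minkowski–Radon inequality [4]: a compact convex set $K$ of dimension at most $r$, with centroid $c$ in its affine hull, satisfies $K-c\subseteq-r(K-c)$. Write $\max(x)$ for the largest coordinate of $x$.

**LEMMA 2.2.** *Let $x=z+y+e$ be finitely supported random vectors in $\mathbb R^M$, with any joint distribution. Suppose that $x\ge0$, that $\mathbf E y=0$, and that $y$ lies in a fixed subspace $\Omega$ of dimension at most $b-1$. Then*
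$$\mathbf E\max(x)\le b\,\big(\mathbf E\max(z)+\mathbf E\|e\|_\infty\big).$$

**Proof.** Let $K\subset\Omega^*$ be the convex hull of the $M$ coordinate functionals restricted to $\Omega$, and let $c$ be its centroid. The Minkowski–Radon inequality gives
$$\max(y)-c(y)\le(b-1)\big(\max(-y)+c(y)\big).$$
As $\mathbf Ec(y)=0$, we get $\mathbf E\max(y)\le(b-1)\mathbf E\max(-y)$.

Put $a=\max(z)+\|e\|_\infty$. Nonnegativity of $x$ gives $\max(-y)\le a$. Also $\max(x)\le a+\max(y)$. Hence $\mathbf E\max(x)\le b\,\mathbf Ea$. ∎

For constant $z$ and $e=0$, this is essentially the bound of Matsumoto and Kimura [10] on the information that a convex state space can store. Section 4 needs the freedom to let the prediction $z$ depend arbitrarily on $y$. Only the overall mean of $y$ has to vanish, and not its mean given $z$.

## 3. A SEMI-OMNISCIENT ALGORITHM

The plan is to estimate the visible part of a user's preferences and hedge over the rest. Fix $b$ with $\lambda_b>0$, and let $\Delta$ be the simplex of preference vectors. For a user whose selections have empirical distribution $\tilde{\mathbf u}$, set
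$$\hat p=\sum_{j\ge b}\lambda_j^{-1}v_jv_j^TW^TD^{-1}\tilde{\mathbf u}.\tag{2}$$

**LEMMA 3.1.** *If her preference vector is $p$, then*
$$\mathbf E\|W(Vp-\hat p)\|_\infty\le kw_+\sqrt{\|p\|_\infty/(s\lambda_b)}.$$

**Proof.** For $j\ge b$, the coordinate $v_j^T\hat p$ is the average of $(Wv_j)_i/(\lambda_jw_i)$ over her selections $i$. Each term has mean $v_j^TGp/\lambda_j=v_j^Tp$. Since $(Wp)_i\le w_i\|p\|_\infty$, its second moment is at most $\|p\|_\infty/\lambda_j$. Thus $\mathbf E\|Vp-\hat p\|_2^2\le k\|p\|_\infty/(s\lambda_b)$, and (1) applies. ∎

**LEMMA 3.2.** *For any $\hat p\in\mathbb R^k$, one can find in polynomial time a distribution $q$ on items such that*
$$q^TWp\ \ge\ \tfrac1b\max(Wp)-2\|W(Vp-\hat p)\|_\infty\qquad\text{for all }p\in\Delta.\tag{3}$$

**Proof.** Write $f(p)=\|W(Vp-\hat p)\|_\infty$. By compactness it suffices to satisfy (3) on an arbitrary finite subset of $\Delta$. By the minimax theorem it then suffices, given a random $p$ in that subset, to find one item satisfying (3) in expectation.

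Let $\bar p=\mathbf Ep$ and decompose
$$Wp=W\bar p+W(I-V)(p-\bar p)+WV(p-\bar p).$$
The middle term has mean zero and lies in a subspace of dimension at most $b-1$. The last term has maximum norm at most $f(p)+f(\bar p)$, and $f(\bar p)\le\mathbf Ef(p)$ by convexity. Lemma 2.2 gives
$$\max(W\bar p)\ge\tfrac1b\mathbf E\max(Wp)-2\,\mathbf Ef(p),$$
so the best item for $\bar p$ works.

For the computation, (3) says that for each item $i$ the minimum over $\Delta$ of $q^TWp-(Wp)_i/b+2f(p)$ is nonnegative. This minimum is a feasible, bounded linear program in which $q$ occurs only in the objective. Dualizing the $M$ programs gives a polynomial-size system of linear inequalities in $q$ and the dual variables. ∎

**ALGORITHM 1.**

*Input:* $W$, $b$, $\varepsilon$, and one user's selections.

*Output:* A recommendation for that user.

*Description:*

1. Compute $\hat p$ by (2) and $q$ by Lemma 3.2.
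2. With probability $1-\varepsilon/2$, recommend an item drawn from $q$. Otherwise recommend the heaviest item of a uniformly random cluster.

**THEOREM 3.3.** *If $s\ge4bk^3\mathcal W^2/(\varepsilon^2\lambda_b)$, then Algorithm 1 gives every user $u$ expected utility at least $(1-\varepsilon)\mathrm{OPT}_u/b$. In particular, $s\ge4bk^4\mathcal W^2/(\varepsilon\Gamma_b)^2$ suffices.*

**Proof.** Let $p=p_u$. The heaviest item of a random cluster has expected utility at least $w_-/k$. By (3), the expected utility of the algorithm minus $(1-\varepsilon)\mathrm{OPT}_u/b$ is at least
$$\frac\varepsilon2\Big(\frac{\mathrm{OPT}_u}b+\frac{w_-}k\Big)-2\,\mathbf E\|W(Vp-\hat p)\|_\infty .$$
Use $\mathrm{OPT}_u\ge w_-\|p\|_\infty$, the AM–GM inequality and Lemma 3.1. The expression is at least
$$\sqrt{\|p\|_\infty}\,\Big(\frac{\varepsilon w_-}{\sqrt{bk}}-\frac{2kw_+}{\sqrt{s\lambda_b}}\Big)\ \ge\ 0 .$$
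The last claim follows from Lemma 2.1. ∎

## 4. STRONG BENCHMARK

Without $W$ we cannot compute the lottery $q$. Instead we predict each item's utility by linear regression on a few features of the users, and recommend the item with the highest prediction. Two facts make this work.

- If the features include the constant and capture the visible directions, Lemma 2.2 shows that the *predicted* utility is nearly $\mathrm{OPT}/b$ or more.
- If the *actual* utility falls short of the prediction, the recommendations are correlated with the regression error. They then supply new features that reduce this error.

The second step follows the potential argument of multicalibration [5] and decision calibration [12]. Here there are $M$ actions, with utilities as small as $1/M$. We use the low rank of the error to find the new features from nearly linearly many users. The initial features come from a frequency-normalized singular value decomposition, a standard device in topic modeling [7].

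### 4.1 Algorithm

Let $U=WP$. The *$j$-th selection matrix* is the $M\times N$ matrix whose column $u$ is the indicator of user $u$'s $j$-th selection. These matrices are independent, have independent columns, and have mean $U$. A *fresh* one is one not used before.

Let $\mathrm{top}(A)$ be the span of the right singular vectors for the $k$ largest singular values of $A$, omitting zero singular values. Features are vectors in $\mathbb R^N$. For an integer parameter $h$, put
$$L=\log_2(2N),\qquad d=2hkL,\qquad\tau=1/(hM).$$

**ALGORITHM 2.**

*Input:* $k$, $h$, and $3h+1$ selections from each user.

*Output:* A recommendation for each user.

*Description:*

1. Let $\tilde\mu_i$ be the fraction of users whose first selection is $i$, and let $\Lambda=\mathrm{diag}(\tilde\mu_i+\tau)$. Let $Y$ be the average of $h$ fresh selection matrices. Let $F_1$ be spanned by the all-ones vector and $\mathrm{top}(\Lambda^{-1/2}Y)$.
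2. For $t=1,\dots,h$, let $\Pi_t$ be the orthogonal projection onto $F_t$, and do the following.
   - (a) Take a fresh $X$. Form $X^\circ$ by zeroing each column $v$ with $(\Pi_t)_{vv}>d^4/N$. Set $\tilde U_t=X^\circ\Pi_t$.
   - (b) Let $\pi_t(u)$ be an item maximizing column $u$ of $\tilde U_t$.
   - (c) For $l\ge0$, let $B_l=\{i:2^l\le|\pi_t^{-1}(i)|<2^{l+1}\}$. Let $Q_l$ be the orthogonal projection onto the span of the indicator vectors of the groups $\pi_t^{-1}(i)$ with $i\in B_l$.
   - (d) Take a fresh $X'$. For each nonempty $B_l$, set $S_l=\mathrm{top}\big((X'-\tilde U_t)_{B_l}Q_l\big)$, where the subscript selects rows. Set $F_{t+1}=F_t+\sum_lS_l$.
3. Output $\pi_t$ for a uniformly random $t\in\{1,\dots,h\}$.

The algorithm runs in polynomial time and does not use $b$. At most $L$ of the sets $B_l$ are nonempty in any round, so $\dim F_t\le d$ for $t\le h$.

### 4.2 Analysis of the algorithm

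Assume, for a sufficiently large absolute constant $C$, that
$$N\ge CM(hk)^4L^5.\tag{4}$$
Since $w_+\ge1/M$, this implies $Nw_+\ge d^4L$.

We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a matrix $A$ with columns $A_u$, define
$$\mathrm{val}(A)=\frac1N\sum_u\max(A_u),\qquad \mathrm{err}(A)=\Big(\frac1N\sum_u\|A_u\|_\infty^2\Big)^{1/2}.$$
Thus $\mathrm{OPT}=\mathrm{val}(U)$. The *residual* is $R_t=P(I-\Pi_t)$. Its columns average to zero, and $\|R_t\|_F^2\le\|P\|_F^2\le N$.

We use three standard facts. First, if $A$ has rank at most $k$ and $T$ is the orthogonal projection onto $\mathrm{top}(A+Z)$, then
$$\|A(I-T)\|\le\sigma_{k+1}(A+Z)+\|Z\|\le2\|Z\|.\tag{5}$$
The other two are Theorems 5.1.1 and 6.1.1 of [11]. Let $Z_v$ be independent $m\times n$ random matrices of norm at most $a$.

- *Matrix Chernoff.* If they are positive semidefinite, then $\mathbf E\|\sum Z_v\|\le2\|\sum\mathbf EZ_v\|+a\ln m$.
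- *Matrix Bernstein.* If they have mean zero, and $\|\sum\mathbf EZ_vZ_v^T\|$ and $\|\sum\mathbf EZ_v^TZ_v\|$ are at most $\sigma^2$, then $\mathbf E\|\sum Z_v\|=O\big(\sigma\sqrt{\ln(m+n)}+a\ln(m+n)\big)$.

The first two lemmas show that the predicted utility is large.

**LEMMA 4.1.** *For every $t$, we have $\mathbf E\|G^{1/2}R_t\|_F^2=O(kN/h)$.*

**Proof.** The spaces $F_t$ increase, so it suffices to take $t=1$. Let $\mu_i=\frac1N\sum_uU_{iu}$, and note that $\mu_i\le w_i$. By the scalar Bernstein inequality and (4),
$$|\tilde\mu_i-\mu_i|\le(\mu_i+\tau)/2\quad\text{for all }i,$$
except with probability at most $2Me^{-N\tau/10}\le1/h$. Since $\|G\|=1$, the exceptional event contributes at most $N/h$. Condition on first selections outside that event. Then $\Lambda_{ii}\ge\mu_i/2$ for all $i$, and $\Lambda_{ii}\le3w_i$ whenever $w_i\ge\tau$.

The matrix $Z=\Lambda^{-1/2}(Y-U)$ has independent columns, with $\|Z_u\|_2^2\le2/\tau$ and
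$$\sum_u\mathbf EZ_uZ_u^T\preceq\frac Nh\,\Lambda^{-1}\mathrm{diag}(\mu)\preceq\frac{2N}hI.$$
Matrix Chernoff gives $\mathbf E\|Z\|^2\le4N/h+2hM\ln M=O(N/h)$. By (5) and the rank bound, $\|\Lambda^{-1/2}WR_1\|_F^2\le4k\|Z\|^2$.

Finally, the items with $w_i<\tau$ contribute at most $M\tau\|x\|_\infty^2$ to $x^TGx$. Hence, for every $x$,
$$x^TGx\le3\|\Lambda^{-1/2}Wx\|_2^2+\|x\|_2^2/h .$$
Sum this over the columns of $R_1$. ∎

**LEMMA 4.2.** *For every $t$ we have $\mathrm{val}(U\Pi_t)\ge w_-/k$. If $\lambda_b>0$, then also*
$$\mathbf E\,\mathrm{val}(U\Pi_t)\ge\mathrm{OPT}/b-O\big(kw_+/\sqrt{h\lambda_b}\big).$$

**Proof.** The columns of $U\Pi_t$ average to $W\bar p$, where $\bar p$ is the average preference vector. Some coordinate of $\bar p$ is at least $1/k$, so $\mathrm{val}(U\Pi_t)\ge\max(W\bar p)\ge w_-/k$.

Now fix $\Pi_t$ and apply Lemma 2.2 to a uniformly random column of
$$U=U\Pi_t+W(I-V)R_t+WVR_t .$$
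This gives $\mathrm{OPT}/b\le\mathrm{val}(U\Pi_t)+\mathrm{err}(WVR_t)$. By (1),
$$\mathrm{err}(WVR_t)\le w_+\sqrt{k/(N\lambda_b)}\ \|G^{1/2}R_t\|_F .$$
Lemma 4.1 completes the proof. ∎

Next we show that the regression is accurate for all items at once. Put $H_t=\tilde U_t-U\Pi_t$.

**LEMMA 4.3.** *For every $t$, we have $\mathbf E\,\mathrm{err}(H_t)=O(w_+/\sqrt h)$.*

**Proof.** Condition on $F_t$. Choose an orthogonal basis $(f_a)$ of $F_t$ with $\|f_a\|_2^2=N$, and let $\phi_u=(f_a(u))_a$. Then $(\Pi_t)_{uv}=\phi_u^T\phi_v/N$, and the average of $\|\phi_u\|_2^2$ is at most $d$. Step 2(a) keeps column $v$ exactly when $\|\phi_v\|_2\le d^2$. Therefore $(H_t)_{iu}=g_i^T\phi_u$, where
$$g_i=\frac1N\sum_{\|\phi_v\|_2\le d^2}(X_{iv}-U_{iv})\phi_v-\frac1N\sum_{\|\phi_v\|_2>d^2}U_{iv}\phi_v .$$
In particular $\mathrm{err}(H_t)\le\sqrt d\,\max_i\|g_i\|_2$.

The second term of $g_i$ has norm at most $w_+\cdot d/d^2=w_+/d$.

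Each coordinate of the first term is a sum of independent centered variables bounded by $d^2/N$, with total variance at most $w_+/N$. Place these coordinates, for all $i$, on the diagonal of one matrix and apply matrix Bernstein. Their largest absolute value has expectation
$$O\big(\sqrt{w_+L/N}+d^2L/N\big)=O(w_+/d^2).$$
Hence $\mathbf E\max_i\|g_i\|_2=O(w_+/d)$. The lemma follows because $d\ge h$. ∎

The last lemma charges any shortfall in utility to a decrease in the residual. Let
$$\delta_t=\big(\|R_t\|_F^2-\|R_{t+1}\|_F^2\big)/N=\|R_t\Pi_{t+1}\|_F^2/N,$$
and let $\mathrm{util}(\pi_t)$ be the average utility of the recommendations $\pi_t$.

**LEMMA 4.4.** *For every $t$,*
$$\mathbf E\big[\mathrm{val}(U\Pi_t)-\mathrm{util}(\pi_t)\big]\le w_+\sqrt k\ \mathbf E\sqrt{\delta_t}+O(kw_+/\sqrt h).$$

**Proof.** We drop the index $t$ where possible. Let $J$ be the $M\times N$ matrix whose column $u$ is the indicator of $\pi(u)$, so that $\mathrm{util}(\pi)=\langle U,J\rangle/N$. Since $\pi$ maximizes each column of $U\Pi+H$, and $U-U\Pi=WR$,
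$$\mathrm{val}(U\Pi)-\mathrm{util}(\pi)\le2\,\mathrm{err}(H)+|\langle WR,J\rangle|/N.\tag{6}$$

Let $T_l$ be the orthogonal projection onto $S_l$. The space $S_l$ lies in the range of $Q_l$, and these ranges are supported on disjoint sets of users. So $T=\sum_lT_l$ is an orthogonal projection onto a subspace of $F_{t+1}$. Using $J_{B_l}Q_l=J_{B_l}$, we obtain
$$\langle WR,J\rangle=\langle RT,W^TJ\rangle+\sum_l\big\langle W_{B_l}RQ_l(I-T_l),\,J_{B_l}\big\rangle.\tag{7}$$
We have $\|RT\|_F\le\sqrt{N\delta_t}$ and $\|W^TJ\|_F\le w_+\sqrt{kN}$. Thus the first term has absolute value at most $Nw_+\sqrt{k\delta_t}$.

For the sum, let $m_l=|B_l|$ and $n_l=|\pi^{-1}(B_l)|$. Then $2^lm_l\le n_l$, $\sum_ln_l=N$, and $\|J_{B_l}\|\le2^{(l+1)/2}$. The matrix used in step 2(d) equals
$$W_{B_l}RQ_l+(X'-U)_{B_l}Q_l-H_{B_l}Q_l,$$
and its first summand has rank at most $k$. Apply (5), together with $|\langle A,A'\rangle|\le\mathrm{rank}(A)\|A\|\|A'\|$. The sum in (7) has absolute value at most
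$$O(k)\sum_l2^{l/2}\Big(\|H_{B_l}Q_l\|+\|(X'-U)_{B_l}Q_l\|\Big).\tag{8}$$

For the regression error, $\|H_{B_l}Q_l\|^2\le m_l\sum_{u\in\pi^{-1}(B_l)}\|H_u\|_\infty^2$. By Cauchy–Schwarz,
$$\sum_l2^{l/2}\|H_{B_l}Q_l\|\le N\,\mathrm{err}(H).$$

For the sampling error, condition on everything before $X'$. Write $(X'-U)_{B_l}Q_l=\sum_v\xi_vq_v^T$, where $\xi_v$ and $q_v$ are the $v$-th columns of $(X'-U)_{B_l}$ and $Q_l$. The $\xi_v$ are independent and centered, with
$$\|\xi_v\|_2^2\le2,\qquad\mathbf E\xi_v\xi_v^T\preceq w_+I,\qquad\mathbf E\|\xi_v\|_2^2\le m_lw_+ .$$
The $q_v$ satisfy
$$\|q_v\|_2^2\le2^{-l},\qquad\sum_v\|q_v\|_2^2=m_l,\qquad\sum_vq_vq_v^T=Q_l .$$
So matrix Bernstein applies with $\sigma^2=m_lw_+$ and $a=2^{(1-l)/2}$, and gives
$$2^{l/2}\,\mathbf E\|(X'-U)_{B_l}Q_l\|=O\big(\sqrt{n_lw_+L}+L\big).$$
Summing over at most $L$ values of $l$ gives $O(L\sqrt{Nw_+}+L^2)$. This is $O(Nw_+/\sqrt h)$ because $Nw_+\ge hL^2$.

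Substitute these bounds into (8), (7) and (6), and use Lemma 4.3. ∎

**THEOREM 4.5.** *There is an absolute constant $C$ such that the following holds for all $W$ and $P$. If (4) holds and $h\ge Ck^4\mathcal W^2/(\varepsilon^2\lambda_b)$, then Algorithm 2 has expected utility at least $(1-\varepsilon)\mathrm{OPT}/b$. In particular, the condition on $h$ is met if $h\ge Ck^5\mathcal W^2/(\varepsilon\Gamma_b)^2$.*

**Proof.** Let $\bar v=\frac1h\sum_t\mathbf E\,\mathrm{val}(U\Pi_t)$. Since $\sum_t\delta_t\le1$, we have $\frac1h\sum_t\sqrt{\delta_t}\le1/\sqrt h$. By Lemma 4.4, the expected utility is at least $\bar v-O(kw_+/\sqrt h)$. By Lemma 4.2,
$$\mathrm{OPT}/b\le\bar v+O\big(kw_+/\sqrt{h\lambda_b}\big)\qquad\text{and}\qquad\bar v\ge w_-/k.$$
For large $C$, both error terms are at most $\varepsilon w_-/(2k)\le\varepsilon\bar v/2$. The expected utility is therefore at least
$$\frac{1-\varepsilon/2}{1+\varepsilon/2}\cdot\frac{\mathrm{OPT}}b\ \ge\ (1-\varepsilon)\frac{\mathrm{OPT}}b.\qquad∎$$

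## 5. INSTABILITY AND THE STAIRCASE

A particular system may do better than these bounds. Two identical clusters, for example, cost nothing. Following the view of instability in [8], we show that any such advantage can be removed by a small change.

**DEFINITION.** *An $\eta$-perturbation of $W$ is obtained in two steps. First split every item into $n$ equal copies, for some $n\ge1$. Then add new items of total weight $\eta_c\le\eta$ in each cluster $c$, and multiply the old entries of that column by $1-\eta_c$.*

Splitting changes neither $G$, nor the $\Gamma_j$, nor the information in a history. It cannot be omitted, because an item of weight $2/3$ in every cluster remains optimal for everyone after any small addition.

The second step changes each $\Gamma_j$ by at most $2\eta$. It multiplies the old items' contribution to each entry of $G$ by a factor between $(1-\eta)^2$ and $(1-\eta)^{-1}$, and the new items contribute at most $\eta$. So the $\lambda_j$ are also preserved, uniformly, as $\eta\to0$.

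**THEOREM 5.1.** *Let $W$ be any weight matrix, and let $1\le r<k$, $s\ge1$ and $0<\eta<1$. There is an $\eta$-perturbation $W'$, with $r+1$ new items and imbalance at most*
$$256\,k^5(1+s\lambda_r)/\varepsilon^3,$$
*that has the following property. For every $N$ and every semi-omniscient algorithm using $s$ selections per user, there is a population of $N$ users on which the expected utility is at most $(1+\varepsilon)\mathrm{OPT}/(r+1)$.*

**Proof.** We construct $r+1$ types of users that are hard to tell apart, and then add one item for each type.

*The types.* Let $\Omega$ be the span of $v_1,\dots,v_r$. Its vectors have coordinate sum zero. In the matrix with columns $v_1,\dots,v_r$, choose rows $c_1,\dots,c_r$ whose determinant has largest absolute value. This is the usual construction of a barycentric spanner [2]. By Cramer's rule there are $x_1,\dots,x_r\in\Omega$ with
$$x_j(c_j)=1,\qquad x_j(c_l)=0\ \ (l\ne j),\qquad\|x_j\|_\infty\le1.$$
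Let $p_0$ be uniform on the other $k-r$ clusters, and set
$$\theta=\frac{\varepsilon^2}{128k^3(1+s\lambda_r)},\qquad p_j=p_0+\frac\theta kx_j\quad(1\le j\le r).$$
These are probability vectors.

The average $\bar p$ of $p_0,\dots,p_r$ has all coordinates at least $\theta/k^2$, so $(W\bar p)_i\ge\theta w_i/k^2$. Also $p_j-\bar p\in\Omega$ and $\|p_j-\bar p\|_2^2\le4\theta^2/k$. Hence, for $0\le j\le r$,
$$\chi^2(Wp_j\,\|\,W\bar p)\le\frac{k^2}\theta(p_j-\bar p)^TG(p_j-\bar p)\le4k\theta\lambda_r .$$
Relative entropy is at most $\chi^2$ and adds over independent selections. By Pinsker's inequality, the history of type $j$ is within total variation $\sqrt{2ks\theta\lambda_r}\le\varepsilon/(8k)$ of the history of $\bar p$.

*The items.* Let $\alpha=2kr\beta/(\varepsilon\theta)$, with $\beta>0$ so small that $\alpha+\beta\le\min\{\eta,\varepsilon/(8ks)\}$. Split the old items until all their weights are at most $\beta$. Add item $0$ with weight $\beta$ in every cluster. For $1\le j\le r$, add item $j$ with weight $\alpha$ in cluster $c_j$ and zero elsewhere. The imbalance is $\alpha/\beta$, which obeys the stated bound.

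Adding these items changes the law of one selection by at most $\alpha+\beta$ in total variation. So in $W'$ the histories of all types are within $\varepsilon/(4k)$ of a single distribution $\nu$.

Item $j\ge1$ has utility $\alpha\theta/k=2r\beta/\varepsilon$ for type $j$ and zero for the other types. Item $0$ has utility $\beta$ for everyone, and no old item does better than item $0$.

*The population.* Independently give each user type $j\ge1$ with probability $\varepsilon/(2r)$ each, and type $0$ otherwise. Then
$$\mathbf E\,\mathrm{OPT}=(r+1-\varepsilon/2)\beta\ge(r+1)(1-\varepsilon/4)\beta.$$
Fix a user, and condition on the other users' histories and the algorithm's coins. For $j\ge1$, let $A_j$ be the set of her histories on which item $j$ is recommended. Let $A_0$ contain the remaining histories. Her expected utility is at most
$$\beta\Pr[A_0]+\beta\sum_{j=1}^r\Pr[A_j\mid\text{type }j]\le\beta\sum_{j=0}^r\Big(\nu(A_j)+\frac\varepsilon{4k}\Big)\le\Big(1+\frac\varepsilon4\Big)\beta .$$
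This is at most $(1+\varepsilon)\mathbf E\,\mathrm{OPT}/(r+1)$. Hence some fixed population satisfies the claim. ∎

Let $\rho(W,s)$ be the supremum of the ratios that a semi-omniscient algorithm can guarantee, over all populations, from $s$ selections per user. For $K\ge1$, define the *robust ratio*
$$\rho_K(W,s)=\lim_{\eta\to0}\ \inf\{\rho(W',s):W'\text{ is an $\eta$-perturbation of $W$ with imbalance at most }K\}.$$
The set is nonempty, since splitting and adding item $0$ alone gives imbalance one. The limit exists by monotonicity.

**COROLLARY 5.2 (HARMONIC STAIRCASE).** *Fix $k$. Let $(W_n,s_n)$ be a sequence of weight matrices and history lengths. Suppose that, for some $b\in\{1,\dots,k\}$, the product $s_n\lambda_j(W_n)$ is bounded for $j<b$ and tends to infinity for $b\le j<k$. Then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\rho_K(W_n,s_n)=\lim_{K\to\infty}\limsup_{n\to\infty}\rho_K(W_n,s_n)=\frac1b .$$
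*Every sequence has a subsequence satisfying the hypothesis, and every $b$ occurs.*

**Proof.** If $b<k$, Theorem 3.3 and the stability of $\lambda_b$ give $\liminf_n\rho_K\ge1/b$ for each $K$. If $b=k$, recommend the heaviest item of a random cluster. For a user with preferences $p$, this has expected utility at least $\frac1k\sum_cp_c\max_iW_{ic}\ge\frac1k\max(Wp)$.

The upper bound is trivial for $b=1$. For $b>1$, apply Theorem 5.1 with $r=b-1$. Its imbalance bound is uniform in $n$, so $\limsup_n\rho_K\le(1+\varepsilon)/b$ for all large $K$.

For the last sentence, pass to a subsequence on which each $s_n\lambda_j(W_n)$ converges in $[0,\infty]$. To realize a given $b$, take $b$ identical clusters and $k-b$ further clusters, with supports otherwise disjoint, and let $s_n\to\infty$. ∎

With enough users, the same limits are attained without knowledge of the weight matrix. For $b<k$ use Theorem 4.5. For $b=k$, recommend the most popular item to everyone, as observed in [8].

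## 6. NOTES AND OPEN PROBLEMS

The factor $b$ enters the approximation ratio only through the asymmetry of the polytope $K$ in Lemma 2.2. If the convex hull of the rows of $W$, projected onto the hidden directions, is centrally symmetric, the same proofs give the ratio $(1-\varepsilon)/2$ however many directions are hidden.

We have not optimized the powers of $k$. There is also a gap in the dependence on imbalance. For fixed $k$ and $\varepsilon$, the ratio $1/b$ is available once $s\lambda_b\gg\mathcal W^2$, and can be destroyed when $1+s\lambda_b\ll\mathcal W$. It would be interesting to describe the robust ratio between these bounds, and to determine it when the imbalance must equal one.

Finally, Appendix A gives a quadratic lower bound on the number of users needed for individual guarantees. We have not determined whether nearly quadratically many users suffice to give almost every user the ratio $1/b$.

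## APPENDIX

### A. INDIVIDUAL GUARANTEES: EXAMPLE

Let $m\ge4$ and suppose $1\le N\le M^2/(s^2m^5)$, so that $M\ge2sm^2$. Call $m$ of the items *special*, choose one of them, $j$, uniformly at random, and put $\alpha=m/M$. There are two clusters.

- Cluster 1 gives weight $\alpha$ to each special item other than $j$, and zero to $j$.
- Cluster 2 gives weight $\alpha$ to $j$, and zero to the other special items.

Each cluster spreads its remaining weight evenly over the ordinary items, which then have weight at most $2\alpha/m$. Each user independently likes only cluster 1 or only cluster 2, with equal probabilities.

Here $\mathcal W=\Gamma_2=1$ and every user's optimum is $\alpha$. An algorithm that knows $W$ can give every user expected utility $\alpha/2$. We show that an algorithm that does not know $j$ gives a user of the second type expected utility at most $5\alpha/m$.

Compare the laws of one user's history, with her type unknown, under two values of $j$.

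- Histories with no special item have the same probabilities under both.
- Given a position and a special item $i$, the probability that $i$ occurs there as the only special selection is $\frac\alpha2(1-\alpha)^{s-1}$ if $i=j$, and $\frac\alpha2(1-(m-1)\alpha)^{s-1}$ otherwise. The other selections are then uniform. These histories contribute at most $(sm\alpha)^2$ to the $L_1$ distance.
- Histories with two or more special selections have probability at most $(sm\alpha)^2/2$ under each law.

The total variation distance is therefore at most $(sm\alpha)^2=s^2m^4/M^2\le1/(mN)$.

Now condition on a given user having the second type. She selects $j$ with probability at most $s\alpha\le1/m$, and otherwise her history does not depend on $j$. So the laws of the entire data set under any two values of $j$ are within total variation $2/m$. She is thus recommended $j$ with probability at most $3/m$, and her expected utility is at most $3\alpha/m+2\alpha/m$.

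If $N=o(M^2/s^2)$, we may let $m\to\infty$. Users of the second type, who are half of the population in expectation, then receive a vanishing fraction of their optimum. Theorem 4.5 nevertheless secures nearly half of the total optimum with a nearly linear number of users.
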